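# THE QUADRATIC PRICE OF GRADIENT-FREE MASKS FOR SPARSE ZEROTH-ORDER FINE-TUNING OF A LINEAR LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse zeroth-order (ZO) fine-tuning often commits to a mask using only weights and calibration activations. We study the worst-case cost of this commitment for a linear layer with $n$ inputs. Suppose that each row update of norm at most one can be reproduced, up to output error $\alpha$, by changing $k$ weights selected for that update. We prove that a single mask of size $O(k^2\log n)$ reproduces all of them up to error $2\alpha$. The mask depends only on the activations, although our construction of it is not efficient. Our main result is that the square is necessary. The worst-case size is $\Theta(k^2\log n)$ when $k$ is at most polylogarithmic in $n$, and it is $\Omega(k^{2-\delta}\log n)$ when $k\le n^{c(\delta)}$, for every $\delta>0$. For squared loss and polylogarithmic $k$, the lower bound persists after a small constant times $k\log n$ exact forward passes, whereas $O(k\log n)$ passes identify a mask of size $k$. When the update instead has independent Gaussian coordinates, a determinantal version of the Wanda score comes within a constant factor of the oracle's mean squared error using $O(k\log n)$ weights.

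## 1 INTRODUCTION

MeZO (Malladi et al., 2023) fine-tunes a model from loss evaluations alone. Its sparse variants perturb only the coordinates in a mask, and their convergence bounds improve as the mask shrinks. The mask must be chosen without the task gradients that ZO methods are designed to avoid. WIS-MeZO (Wen et al., 2026) chooses it from the Wanda score (Sun et al., 2024), which combines weight magnitudes with activation norms.

Wen et al. analyze this choice through the gradient energy that the mask captures. Their comparison with an oracle requires assumptions on the weights and the backward signal. Their convergence theorem assumes that the captured fraction stays positive throughout training. Behind both results lies a question that does not depend on any particular score: *if each task has a small mask of its own, how large must a mask be when it is chosen from the activations alone?*

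For orthogonal features, doubling the mask suffices. For correlated features, a counting argument shows that tasks with $k$-sparse solutions can fill a ball of only $O(k\log n)$ dimensions. This suggests that a mask of about that size should serve them all. The suggestion is wrong by a factor of $k$: each of those dimensions can require order $k$ weights of its own.

We prove the following for one linear layer.

- **A quadratic law for mask size.** For all activations, one mask of size $O(k^2\log n)$ comes within a factor of two of the worst-case error of task-specific masks of size $k$, over the unit ball of updates. This size is optimal up to a constant for polylogarithmic $k$, and up to $O(k^\delta)$ for $k\le n^{c(\delta)}$. The hard activations have a Gram matrix of condition number at most $n$.
- **The value of a forward pass.** On the hard layer, with squared loss and polylogarithmic $k$, a mask of size $K$ chosen after $q$ exact evaluations removes an expected fraction $O\big((K+k(q+1))/(k^2\log n)\big)$ of the loss. In this regime we also determine the best possible oracle comparison for curvature-normalized gradient energy under Gaussian tasks.
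- **A near-linear guarantee for independent updates.** If the coordinates of the update are independent Gaussians scaled by the weights, then $O(k\log n)$ coordinates suffice on average. They are sampled using Wanda scores and the determinant of the activation correlations.

## 2 RELATED WORK

**Sparse Zeroth-Order Optimization.** Existing supports come from weight magnitudes (Liu et al., 2025), pre-training gradients (Guo et al., 2025), or weight–activation saliency (Wen et al., 2026). AGZO (Lin et al., 2026) uses activations to choose a dense subspace. Our lower bound applies to every rule that chooses coordinates from weights, activations and a limited number of loss evaluations.

**Adaptive and Fixed Approximation.** Comparing a finite union of subspaces with one larger subspace is the subject of nonlinear Kolmogorov widths (Temlyakov, 1998), and Lemma A.2 is an estimate of this standard kind. Our problem also requires the larger subspace to be spanned by few of the given features. In orthonormal bases, adaptive selection for Gaussian vectors is studied by Mallat & Zeitouni (2011) and Gao et al. (2026). Beretta et al. (2026) extract a common support of linear size for vectors concentrated in the standard basis.

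Column subset selection (Guruswami & Sinop, 2012; Boutsidis et al., 2014) compares fixed columns with the best low-rank approximation, rather than with columns selected for each task. Kelner et al. (2023) handle correlated features by enlarging the dictionary. For our comparison, placing a net in each of $k$ orthogonal blocks gives an elementary lower bound of order $k\log(n/k)$. We know of no earlier lower bound of larger order.

**Tools.** Our construction uses hash trees (Merkle, 1987) and the encoding of labelings by linear equations (Arora et al., 1997). Its analysis uses lossless expanders (Capalbo et al., 2002), their $\ell_1$ isometry property (Berinde et al., 2008), and a regularized form of Lewis weights (Lewis, 1978). The loop in Algorithm 1 follows the greedy reduced-basis idea (Binev et al., 2011).

## 3 PRELIMINARIES

Logarithms are natural unless a base is shown. Throughout, $1\le k\le n$ and $\Lambda=\log(en/k)$.

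### 3.1 MASKED FINE-TUNING

A layer computes $WX$, where $W\in\mathbb R^{m\times n}$ and $X\in\mathbb R^{n\times B}$. The rows of $X$ are the *features*, and $B$ is unrestricted. Masks are row-wise, so we consider one row of $W$.

A *task* is a desired update $v\in\mathbb R^n$. It changes the outputs by $y=X^\top v$, and a trial update $w$ has loss
$$f_v(w)=\|X^\top(w-v)\|^2 .$$
A *mask* is a set $T\subseteq[n]$. Let $P_T$ be the orthogonal projector onto the span of its features. The smallest error available to any optimizer confined to $T$ is
$$\operatorname{err}(T,v)=\min_{\operatorname{supp}w\subseteq T}\|X^\top(w-v)\|=\|(I-P_T)y\|.$$
The norm of the masked update is unrestricted. We compare the *oracle error* and the *calibration error*,
$$\alpha_k(X)=\max_{\|v\|\le1}\ \min_{|S|\le k}\operatorname{err}(S,v),\qquad \beta_K(X)=\min_{|T|\le K}\ \max_{\|v\|\le1}\operatorname{err}(T,v).$$
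Let $K^*(n,k)$ be the least $K$ such that $\beta_K(X)\le2\alpha_k(X)$ for every $X$ with $n$ features.

### 3.2 GRADIENT ENERGY CAPTURE

Let $g=\nabla f_v(0)$ and $H=XX^\top$. For $y\ne0$, define
$$\rho(T,v)=\frac{g_T^\top (H_{TT})^{+}g_T}{g^\top H^{+}g}=\frac{\|P_Ty\|^2}{\|y\|^2}.$$
When $H$ is a multiple of the identity, this is the raw energy ratio $\|g_T\|^2/\|g\|^2$ used by Wen et al. For correlated features the two ratios differ. We use the curvature-normalized one because it is exactly the fraction of the initial loss that the mask can remove.

## 4 METHODOLOGY

We first construct a mask for arbitrary activations. We then construct activations for which no much smaller mask works.

### 4.1 POOLING THE MASKS OF SYNTHETIC TASKS

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $XX^\top$, with eigenvalues $\mu_1^2\ge\dots\ge\mu_n^2$. Put
$$r=\min\{n,\lceil12k\Lambda\rceil\},\qquad V=\operatorname{span}(v_1,\dots,v_r).$$
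Let $S(v)$ be a mask of size $k$ that minimizes $\operatorname{err}(\cdot,v)$.

> **Algorithm 1** Pooled calibration mask
>
> **Input:** activations $X$ and oracle size $k$.
> 1. Set $T\leftarrow S(v_1)\cup\dots\cup S(v_r)$.
> 2. While some unit $v\in V$ has $\operatorname{err}(T,v)^2>2\alpha_k(X)^2$, set $T\leftarrow T\cup S(v)$.
> 3. Return $T$.

All tasks used here are generated from $X$, so no labels or loss values are needed. The algorithm does solve best-subset problems, and we make no claim about its running time.

### 4.2 THE HASH-TREE LAYER

The hard layer can produce an output only by storing a description of that output together with many hashes of it. A single output needs one feature for each vertex of a collection of hash trees. The hashes preserve dimension, so a large space of outputs needs many features at a typical root.

**Parameters.** Fix $\varepsilon\in(0,1/4]$, a sufficiently large $n$, and positive integers $k,h$ with
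$$100\,k^{1/h}\log(k\log n)\le\log n. \tag{1}$$
Set the depth $h_0=h$ if $k^{1/h}\ge128$, and $h_0=0$ otherwise. Define
$$a=\max\{2,\lfloor k^{1/h}/64\rfloor\},\qquad D=32a,\qquad Q=\lfloor n^{1/(64a)}\rfloor,$$
$$L=\Big\lfloor\frac{(a-1)\log Q}{\log(12/\varepsilon)}\Big\rfloor,\qquad p=a^{h_0}L,\qquad N=n^{1/16},\qquad R=\lceil9N^{14}\rceil .$$
A *label* is a string $\xi\in[Q]^a$. When $h_0>0$, fix the hash functions $H_1,\dots,H_D:[Q]^a\to[Q]$ given by Lemma A.3.

**Vertices and constraints.** For $0\le j\le h_0$, a vertex at level $j$ is a pair $(s,b)$ with a seed string $s\in[D]^j$ and a position $b\in[a]^{h_0-j}$. There is one variable $w(s,b,\xi)$ for each vertex and label.

For $c\in[D]$, the children of $(sc,b)$ are the vertices $(s,ib)$ with $i\in[a]$. For each such parent, each $i$, and each $x\in[Q]$, the matrix $C$ has one row, representing
$$\sum_{\xi:\,H_c(\xi)=x}w(s,ib,\xi)-\sum_{\xi:\,\xi_i=x}w(sc,b,\xi). \tag{2}$$
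Any labeling of level $0$ extends upward: label $(sc,b)$ by the list of the $H_c$-hashes of its children's labels. The indicator vector of the resulting labeling lies in $\ker C$.

**Readout.** Choose an $\varepsilon/4$-net of the unit sphere of $\mathbb R^L$ with at most $(12/\varepsilon)^L\le Q^{a-1}$ points. Let $\phi$ map the labels onto the products of a net point and a radius in $\{0,\frac1{Q-1},\dots,1\}$. Split $\mathbb R^p$ into blocks of length $L$, indexed by $b\in[a]^{h_0}$, and set
$$(\Phi w)_b=\sum_\xi w(\emptyset,b,\xi)\,\phi(\xi).$$

**Activations.** Add variables $z\in\mathbb R^{p\times R}$ and define $(Jz)_i=R^{-1/2}\sum_lz_{il}$, so that $JJ^\top=I$. Add padding variables $z'$ to bring the total to $n$. Define $X$ by
$$X^\top(w,z,z')=\big(Jz+N^{-5}\Phi w,\ \ N^{-2}Cw,\ \ N^{-6}(w,z,z')\big). \tag{3}$$
The hard tasks are $v_u=(0,J^\top u,0)$ for $u\in\mathbb R^p$. They are spread over so many $z$-coordinates that selecting those coordinates directly gives almost no benefit.

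## 5 THEORETICAL ANALYSIS

All proofs are in Appendix A.

### 5.1 MASK SIZE

**Theorem 5.1 (Calibration Upper Bound).** *For every $X$ and $k$, Algorithm 1 returns a mask $T$ with $|T|\le39k^2\Lambda$ such that*
$$\operatorname{err}(T,v)\le2\alpha_k(X)\|v\|\qquad\text{for all }v\in\mathbb R^n.$$

The same $T$ can be used in every row. Any matrix update $\Delta$ then has a masked replacement $\Delta'$ with $\|(\Delta-\Delta')X\|_F\le2\alpha_k(X)\|\Delta\|_F$. For a downstream loss that is $G$-Lipschitz in the layer's outputs, the replacement costs at most $2G\alpha_k(X)\|\Delta\|_F$.

The next theorem is our main result.

**Theorem 5.2 (Quadratic Lower Bound).** *Let $\varepsilon\in(0,1/4]$ and $n\ge n_0(\varepsilon)$, and let the positive integers $k,h$ satisfy (1). Put*
$$\Gamma=2560\cdot2^{14h}\log(12/\varepsilon).$$
*The layer (3) has the following properties.*

1. *$\|X\|\le2$, and $XX^\top$ has condition number at most $n$.*
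2. *$\alpha_k(X)\le\varepsilon$.*
3. *Let $u$ be uniform on the unit sphere of $\mathbb R^p$, so that $\|v_u\|=1\le\|X^\top v_u\|$. Consider any randomized procedure that knows the layer, evaluates $f_{v_u}$ exactly at up to $q$ adaptively chosen points, and returns a mask $T$ of size at most $K$. Then*
$$\mathbb E\,\rho(T,v_u)\le\Gamma\,\frac{K+k(q+1)}{k^2\log n}.$$

The query points may be dense, and the procedure may use unlimited computation. The case $q=0$ includes every score computed from the activations and fixed pretrained weights.

**Corollary 5.3 (The Price of Calibration).**

1. *For every fixed $A>0$, we have $K^*(n,k)=\Theta_A(k^2\log n)$ as $n\to\infty$, uniformly over $1\le k\le(\log n)^A$.*
2. *For every $\delta>0$ there is $c(\delta)>0$ such that, for large $n$ and $2\le k\le n^{c(\delta)}$,*
$$\Omega(k^{2-\delta}\log n)\le K^*(n,k)\le39k^2\Lambda .$$

Since $\varepsilon$ is arbitrary in Theorem 5.2, the lower bounds keep their order if the factor $2$ in the definition of $K^*$ is replaced by any larger constant.

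### 5.2 FORWARD PASSES AND ENERGY CAPTURE

**Proposition 5.4 (Enough Forward Passes).** *For every $X$, there is a procedure that evaluates $f_v$ at no more than $\lceil12k\Lambda\rceil+1$ points and returns a mask $S$ of size $k$ with $\operatorname{err}(S,v)\le\sqrt3\,\alpha_k(X)\|v\|$.*

This procedure also solves a best-subset problem. For polylogarithmic $k$, Proposition 5.4 and Theorem 5.2 locate a transition up to constants. Below a small constant times $k\log n$ evaluations, the required mask size is still of order $k^2\log n$. Above a large constant times $k\log n$, size $k$ suffices.

We can also give both masks the same size and compare their energy.

**Proposition 5.5 (Energy at Equal Density).** *For every $X$ and every centered Gaussian distribution of tasks, there is a fixed mask $T$ of size $k$, depending on that distribution, with*
$$\mathbb E\|P_Ty\|^2\ \ge\ \frac1{6k\Lambda}\,\mathbb E\max_{|S|=k}\|P_Sy\|^2 .$$
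*For large $n$ and $k\le(\log n)^A$, the factor is optimal up to a constant depending on $A$.*

### 5.3 INDEPENDENT UPDATES

The hard tasks move many weights coherently. When the coordinates of the update are independent, the extra factor $k$ disappears. Write $W_j$ for the weights of the row, $\mathsf S_j=|W_j|\,\|X_j\|$ for its Wanda scores, and $\operatorname{Corr}$ for the Gram matrix of the normalized nonzero features.

**Theorem 5.6 (Determinantal Wanda Masks).** *Let $v_j\sim\mathcal N(0,W_j^2)$ independently, let $\eta>0$, and put $K=\lceil(1+1/\eta)\lceil7k\Lambda\rceil\rceil$. Independently of $v$, sample a mask of size $K$ with*
$$\Pr(T)\ \propto\ \det(\operatorname{Corr}_{TT})\prod_{j\in T}\mathsf S_j^2 .$$
*If the vectors $W_jX_j$ have rank less than $K$, take a basis among them instead. Then, for every $X$,*
$$\mathbb E\operatorname{err}(T,v)^2\le(1+\eta)\,\mathbb E\min_{|S|\le k}\operatorname{err}(S,v)^2 .$$

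The proof combines a Gaussian counting estimate with the volume-sampling theorem of Guruswami & Sinop (2012). The determinant keeps the mask from being spent on redundant features with large scores.

## 6 CONCLUSION

For a linear layer and a Euclidean ball of updates, choosing the mask before seeing the task raises its worst-case size from $k$ to order $k^2\log n$. This is sharp for polylogarithmic $k$, and sharp up to $O(k^\delta)$ for $k\le n^{c(\delta)}$. The obstruction comes from correlations among features and applies to every activation-based score. Independent Gaussian updates avoid it. The hard layer is a worst-case construction, and we make no claim that trained networks resemble it. The exact order of $K^*(n,k)$ when $k$ is a fixed power of $n$ remains open.

## A PROOFS

### A.1 TWO GAUSSIAN ESTIMATES

There are at most $e^{k\Lambda}$ masks of size $k$. Smaller masks can be ignored when minimizing the error.

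**Lemma A.1.** *Let $g$ be a standard Gaussian vector. Let $\mathcal A$ be a finite family of matrices with $0\preceq A\preceq I$ and $\operatorname{tr}A\le t$. Then*
$$\mathbb E\max_{A\in\mathcal A}g^\top Ag\le4\log|\mathcal A|+2t\log2 .$$

*Proof.* By convexity, $-\log(1-x/2)\le x\log2$ on $[0,1]$. Hence
$$\mathbb Ee^{g^\top Ag/4}=\det(I-A/2)^{-1/2}\le2^{t/2}.$$
Sum over $\mathcal A$ and apply Jensen's inequality. □

**Lemma A.2.** *With the notation of Section 4.1, $\|X^\top v\|\le\sqrt2\,\alpha_k(X)\|v\|$ for every $v\perp V$.*

*Proof.* We may assume $r<n$ and $\mu_r>0$. Let $g$ be standard Gaussian in the $r$-dimensional space $X^\top V$. The vector $\mu_rg/\|g\|$ equals $X^\top v'$ for some $\|v'\|\le1$. Therefore
$$\mu_r^2\Big(\|g\|^2-\max_{|S|=k}\|P_Sg\|^2\Big)\le\alpha_k(X)^2\|g\|^2 .$$
By Lemma A.1 with $t=k$, the maximum has expectation at most $6k\Lambda\le r/2$. Taking expectations gives $\mu_r^2\le2\alpha_k(X)^2$. □

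### A.2 PROOF OF THEOREM 5.1

Write $\alpha=\alpha_k(X)$. Let $A_T$ be the matrix of the quadratic form $\operatorname{err}(T,\cdot)^2$ on $V$. After Step 1 we have $\operatorname{tr}A_T\le r\alpha^2$. If $\alpha=0$, the loop is never entered.

Otherwise put $M_T=I+A_T/\alpha^2$. After Step 1, the arithmetic–geometric mean inequality gives $\det M_T\le2^r$. Suppose an iteration uses $v$ and replaces $T$ by $T'$. Then $M_{T'}\preceq M_T$ and
$$v^\top M_{T'}v\le2<\tfrac23\,v^\top M_Tv .$$
All eigenvalues of $M_T^{-1/2}M_{T'}M_T^{-1/2}$ are thus at most $1$, and one is at most $2/3$. So the determinant is multiplied by at most $2/3$. It never falls below $1$, so there are at most $2r$ iterations. This gives $|T|\le3rk\le39k^2\Lambda$.

Finally, write $v=v_V+v_\perp$ with $v_V\in V$ and $v_\perp\perp V$. The stopping rule and Lemma A.2 give
$$\operatorname{err}(T,v)\le\sqrt2\,\alpha(\|v_V\|+\|v_\perp\|)\le2\alpha\|v\|.\qquad\square$$

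### A.3 HASHING PRESERVES APPROXIMATE RANK

Put $K_0=k^2\log n$. In this subsection $h_0>0$, so $64a\le k^{1/h}$. Condition (1) then gives $Q\ge\lfloor(k\log n)^{100}\rfloor\ge\max\{K_0^2,2^{11}\}$. We write $\mathbb E_c$ for the average over $c\in[D]$.

The first lemma is the standard expander argument of Berinde et al. (2008), applied to vectors.

**Lemma A.3.** *There are functions $H_1,\dots,H_D:[Q]^a\to[Q]$ such that every family of Euclidean vectors $(u_\xi)$ with at most $K_0$ nonzero members satisfies*
$$\mathbb E_c\sum_{x\in[Q]}\Big\|\sum_{\xi:\,H_c(\xi)=x}u_\xi\Big\|\ \ge\ \frac12\sum_\xi\|u_\xi\|. \tag{4}$$

*Proof.* Choose all hash values independently and uniformly. Fix $t\le K_0$ labels and reveal their $Dt$ hash values one at a time. Each repeats an earlier value of the same function with conditional probability at most $Q^{-1/2}$. More than $Dt/4$ repetitions therefore occur with probability at most $2^{Dt}Q^{-Dt/8}$.

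There are at most $Q^{at}$ sets of $t$ labels, and $D=32a$. The total failure probability is at most $\sum_{t\ge1}(2^{32}Q^{-3})^{at}<1$. So we can fix functions with $\mathbb E_c|H_c(U)|\ge\frac34|U|$ whenever $|U|\le K_0$.

Order the nonzero vectors so that $\|u_1\|\ge\|u_2\|\ge\cdots$. Let $\pi_i$ be the fraction of seeds under which label $i$ collides with an earlier label. Applying expansion to each prefix gives $\sum_{i\le t}\pi_i\le t/4$. Summation by parts yields $\sum_i\pi_i\|u_i\|\le\frac14\sum_i\|u_i\|$.

Within each hash value, the norm of the sum is at least the first norm minus the remaining norms. The left side of (4) is therefore at least $\sum_i(1-2\pi_i)\|u_i\|$. □

For $\lambda>0$ and a finite family $\omega=(\omega_i)$ in $\mathbb R^p$, define its *approximate rank* by
$$\Psi_\lambda(\omega)=\min_E\Big\{\dim E+\lambda\sum_i\operatorname{dist}(\omega_i,E)\Big\},$$
where $E$ ranges over linear subspaces. Three properties follow from the definition and the triangle inequality.

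- **(P1)** $\Psi_\lambda(\omega)$ is at most the number of nonzero members of $\omega$.
- **(P2)** $\Psi_\lambda(\omega)\le\Psi_\lambda(\omega')+\lambda\sum_i\|\omega_i-\omega_i'\|$.
- **(P3)** If $\omega'$ consists of sums of members of $\omega$, and each member is used at most $a$ times in total, then $\Psi_\lambda(\omega')\le\Psi_{a\lambda}(\omega)$.

The next lemma is the key step. Its constant does not depend on $a$, although each hash shortens a label by a factor of $a$.

**Lemma A.4.** *Let $\omega=(\omega(b,\xi))_{b,\xi}$ have at most $K_0$ nonzero members. Let $H_c\omega$ be the family of sums $\sum_{\xi:H_c(\xi)=x}\omega(b,\xi)$, indexed by $(b,x)$. Then*
$$\Psi_\lambda(\omega)\le16\,\mathbb E_c\Psi_\lambda(H_c\omega).$$

*Proof.* By scaling, assume $\lambda=1$. List the nonzero members as $\omega_i$. Over positive weights $\ell_i$, minimize
$$\sum_i\ell_i+\log\det M,\qquad M=I+\sum_i\frac{\omega_i\omega_i^\top}{\ell_i}.$$
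The objective diverges if any weight tends to $0$ or $\infty$, so a minimizer exists. At the minimizer put $u_i=M^{-1/2}\omega_i$. Stationarity gives $\ell_i=\|u_i\|$. Consequently,
$$\sum_i\frac{u_iu_i^\top}{\ell_i}=I-M^{-1}\preceq I,\qquad t:=\sum_i\ell_i=\operatorname{tr}(I-M^{-1}). \tag{5}$$

Let $E$ be spanned by the eigenvectors of $M$ with eigenvalue greater than $2$. Then $\dim E\le2t$ and $\operatorname{dist}(\omega_i,E)\le\sqrt2\|u_i\|$. Hence $\Psi_1(\omega)\le4t$.

Now let $E_c$ attain $\Psi_1(H_c\omega)$, and let $\Pi_c$ be the orthogonal projector onto $M^{-1/2}E_c$. By Cauchy–Schwarz and (5),
$$\sum_i\|\Pi_cu_i\|\le\sqrt{t\dim E_c}\le t/4+\dim E_c .$$
Since $\|M^{-1/2}\|\le1$, every member $\theta$ of $H_c\omega$ satisfies
$$\|M^{-1/2}\theta\|\le\|\Pi_cM^{-1/2}\theta\|+\operatorname{dist}(\theta,E_c).$$
Each $\omega_i$ appears in exactly one such $\theta$. Summing gives
$$\sum_{\theta\in H_c\omega}\|M^{-1/2}\theta\|\le t/4+\Psi_1(H_c\omega).$$
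Apply (4) to the vectors $u_i$, separately for each $b$. The left side then has average at least $t/2$. Thus $t\le4\,\mathbb E_c\Psi_1(H_c\omega)$. □

### A.4 PROOF OF THEOREM 5.2

**Step 1: sizes and conditioning.** If $h_0=h$, then $k^{1/h}/4\le D\le k^{1/h}/2$. The number of vertices is $\sum_jD^ja^{h-j}\le2D^h\le k$. If $h_0=0$, there is one vertex and $k<128^h$. In both cases,
$$\frac{k}{128^h}\le a^{h_0}\le k,\qquad 16^{h_0}\Big(\frac K{D^{h_0}}+1\Big)\le128^h\,\frac{K+k}{k}. \tag{6}$$
For large $n$ we have $(a-1)\log Q\ge(\log n)/256$, and so
$$\frac{\log n}{512\log(12/\varepsilon)}\le L\le\log n. \tag{7}$$

Condition (1) gives $k\log n\le n^{1/100}$. Also $aQ\le Q^a\le n^{1/64}$. It follows that $k$, $K_0$, $p$ and both dimensions of $C$ are at most $N$. The variables $w,z$ number at most $11N^{15}\le n$, so the padding is possible.

The entries of $C$ lie in $\{0,\pm1\}$, and the columns of $\Phi$ have norm at most $1$. Thus $\|C\|\le N$ and $\|\Phi\|\le\sqrt N$. For $v=(w,z,z')$, formula (3) gives
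$$\|X^\top v-(Jz,0,0)\|\le3\|v\|/N,\qquad\|X^\top v\|\ge N^{-6}\|v\|. \tag{8}$$
Hence $\|X\|\le2$, and the condition number of $XX^\top$ is at most $4N^{12}\le n$.

**Step 2: every task has a small mask.** Let $\|v\|\le1$ and $u=Jz$, so that $\|u\|\le1$. For each block $b$, choose a label $\xi_b$ with
$$\|\phi(\xi_b)-u_b\|\le\tfrac\varepsilon4\|u_b\|+\tfrac1{Q-1}.$$
Extend these labels upward, and let $\chi$ be the indicator vector of the labeling. It has at most $k$ nonzero entries, and $C\chi=0$. By (3) and (8), the update $(N^5\chi,0,0)$ has error at most
$$\frac\varepsilon4+\frac{a^{h_0/2}}{Q-1}+\frac{\sqrt k}{N}+\frac3N .$$
The last three terms tend to zero as $n\to\infty$, uniformly in $k$ and $h$. This proves $\alpha_k(X)\le\varepsilon$.

**Step 3: coefficients of a fixed mask.** The third claim is trivial if $K>K_0$. So fix a mask with $|T|\le K\le K_0$.

The best update on $T$ for the task $v_u$ depends linearly on $u$. Write its $w$-part as $N^5\omega u$ and its $z$-part as $\zeta u$. The rows of the matrices $\omega$ and $\zeta$ are vectors in $\mathbb R^p$, and they vanish outside $T$. Let $\mathcal E=\sum_{i=1}^p\operatorname{err}(T,v_{e_i})^2$. Comparing with the zero update gives
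$$\|I-J\zeta-\Phi\omega\|_F^2+N^6\|C\omega\|_F^2+N^{-12}\|\zeta-J^\top\|_F^2\ \le\ \mathcal E\ \le\ 2p. \tag{9}$$

Let $\nu$ be the sum of the row norms of $C\omega$. By (9) and Cauchy–Schwarz, $\nu\le\sqrt2N^{-2}$. Also $\|\zeta\|_F\le3N^{13/2}$, and $\zeta$ has at most $N$ nonzero rows. Therefore
$$a^{h_0}\nu\le1,\qquad R^{-1/2}\sum_{i,l}\|\zeta_{il}\|\le1. \tag{10}$$

**Step 4: rank passes from the leaves to the roots.** For $s\in[D]^j$, let $\omega^s=(\omega(s,b,\xi))_{b,\xi}$. Let $\nu_{sc}$ be the part of $\nu$ contributed by constraints whose parent has seed string $sc$.

By (2), the family $H_c\omega^s$ differs in total norm by $\nu_{sc}$ from a family of sums of members of $\omega^{sc}$. Each member of $\omega^{sc}$ is used $a$ times in these sums. Lemma A.4, (P2) and (P3) give
$$\Psi_{a^j}(\omega^s)\le16\,\mathbb E_c\big[\Psi_{a^{j+1}}(\omega^{sc})+a^j\nu_{sc}\big].$$
At level $h_0$ there are $D^{h_0}$ families, with at most $K$ nonzero members altogether. Iterate the last inequality and apply (P1) and (10). This yields
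$$\psi:=\Psi_1(\omega^\emptyset)\le16^{h_0}\Big(\frac K{D^{h_0}}+1\Big). \tag{11}$$
When $h_0=0$, inequality (11) follows directly from (P1).

**Step 5: a fixed mask captures little.** Let $E$ attain $\psi$, let $P$ be the projector onto $E^\perp$, and put $Z=I-J\zeta-\Phi\omega$. The map $\Phi$ reads only level $0$, and its columns have norm at most $1$. With (10), this gives
$$\operatorname{tr}(PZ)\ge p-\dim E-1-\sum_{b,\xi}\operatorname{dist}(\omega(\emptyset,b,\xi),E)=p-\psi-1 .$$
Since $\|Z-P\|_F^2\ge0$, we obtain
$$\mathcal E\ge\|Z\|_F^2\ge2\operatorname{tr}(PZ)-p\ge p-2\psi-2 .$$

We have $\|X^\top v_u\|^2=(1+N^{-12})\|u\|^2$. So for unit $u$, $\rho(T,v_u)=u^\top B_Tu$ for a matrix $0\preceq B_T\preceq I$. Its trace is $p-\mathcal E/(1+N^{-12})$. By (11) and (6),
$$\operatorname{tr}B_T\le2\psi+3\le\tau:=5\cdot128^h\,\frac{K+k}{k}. \tag{12}$$
This holds for every mask of size at most $K$.

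**Step 6: forward passes.** Fix the procedure's internal randomness. The norm $\|X^\top v_u\|$ is constant on the sphere, so an evaluation of $f_{v_u}$ reveals one linear functional of $u$.

Suppose first that $q<p$. By giving the procedure extra information if necessary, we may assume that it observes $u$ along exactly $q$ adaptively chosen orthonormal vectors. Let $F$ be their span, and write $u=u_F+u_\perp$.

By rotational invariance and induction, conditionally on the observations, $u_\perp$ is uniform on a sphere in $F^\perp$. Each observation multiplies the expected remaining squared norm by $1-1/d'$, where $d'$ is the remaining dimension. Hence $\mathbb E\|u_\perp\|^2=1-q/p$.

The observations determine $T$. By (12),
$$\mathbb E[u^\top B_Tu\mid\text{observations}]\le\|u_F\|^2+\|u_\perp\|^2\frac{\tau}{p-q}.$$
Thus $\mathbb E\rho(T,v_u)\le(q+\tau)/p$. This inequality is trivial when $q\ge p$. Substituting $p\ge kL/128^h$ and (7) proves the third claim. □

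### A.5 PROOF OF COROLLARY 5.3

The upper bounds follow from Theorem 5.1. For the lower bounds, take $\varepsilon=1/4$ and put $K_1=k^2\log n/(20\Gamma)$. We claim that $K^*(n,k)\ge K_1$ whenever (1) holds and $n$ is large.

If $k\le K_1$, apply Theorem 5.2 with $q=0$. Every mask of size at most $K_1$ has $\mathbb E\rho\le1/10$. Some unit task therefore has squared error at least $9/10$, whereas $(2\alpha_k)^2\le1/4$.

If $k>K_1$, take $k$ orthonormal features and set the others to zero. Then $\alpha_k=0<\beta_{k-1}$, so $K^*\ge k>K_1$. This proves the claim.

For the first statement, choose $h=\lceil2A\rceil$. Then $k^{1/h}\le\sqrt{\log n}$, so (1) holds for large $n$.

For the second, choose $h=\lceil(\delta/14)\log_2k\rceil$. Then $k^{1/h}\le2^{14/\delta}$, so (1) holds for large $n$ with $c(\delta)=2^{-14/\delta}/200$. Finally, $2^{14h}\le2^{14}k^\delta$. □

### A.6 PROOF OF PROPOSITION 5.4

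Evaluate $f_v$ at $0,v_1,\dots,v_r$. The identity
$$f_v(v_i)-f_v(0)=\mu_i^2\big(1-2\langle v,v_i\rangle\big)$$
determines $X^\top v_V$. Return a best mask $S$ of size $k$ for this output. By Lemma A.2,
$$\operatorname{err}(S,v)\le\alpha_k(X)\big(\|v_V\|+\sqrt2\|v_\perp\|\big)\le\sqrt3\,\alpha_k(X)\|v\|.\qquad\square$$

### A.7 PROOF OF PROPOSITION 5.5

Write $y=Yg$ with $g$ standard Gaussian. Let $\gamma=\max_{|S|=k}\mathbb E\|P_Sy\|^2$, and let $T$ attain it. The case $\gamma=0$ is trivial. Otherwise the matrices $Y^\top P_SY/\gamma$ are positive semidefinite with trace at most $1$. Lemma A.1 gives $\mathbb E\max_S\|P_Sy\|^2\le6k\Lambda\gamma$.

For sharpness, use the layer (3) with $\varepsilon=1/4$, $h=\lceil2A\rceil$ and standard Gaussian $u$. The oracle captures at least $15/16$ of the expected energy. By Theorem 5.2 with $q=0$ and homogeneity, every fixed mask of size $k$ captures a fraction at most $2\Gamma/(k\log n)$. □

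### A.8 PROOF OF THEOREM 5.6

Let $Y=X^\top\operatorname{diag}(|W_j|)$, so that $y$ has covariance $YY^\top$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$, extended by zeros. Put $r'=\lceil7k\Lambda\rceil$.

Write $y=y'+y''$ with independent centered Gaussian summands. Here the covariance of $y'$ has the same eigenvectors as $YY^\top$ and eigenvalues $\min(\lambda_i,\lambda_{r'})$. Let $\Pi_S$ project onto the span of $y''$ and the features in $S$. Then $\operatorname{err}(S,v)\ge\|(I-\Pi_S)y'\|$.

Conditionally on $y''$, Lemma A.1 with $t=k+1$ gives $\mathbb E\max_S\|\Pi_Sy'\|^2\le7k\Lambda\lambda_{r'}$. Hence
$$\mathbb E\min_{|S|\le k}\operatorname{err}(S,v)^2\ \ge\ r'\lambda_{r'}+\sum_{i>r'}\lambda_i-7k\Lambda\lambda_{r'}\ \ge\ \sum_{i>r'}\lambda_i . \tag{13}$$

If $\operatorname{rank}Y<K$, the chosen basis has zero error. Otherwise we use the following theorem of Guruswami & Sinop (2012). If $r'\le K\le\operatorname{rank}Y$ and a set $T$ of $K$ columns is drawn with probability proportional to $\det(Y_T^\top Y_T)$, then
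$$\mathbb E\|(I-P_T)Y\|_F^2\le\frac{K+1}{K+1-r'}\sum_{i>r'}\lambda_i .$$
This is the distribution in Theorem 5.6, since $\det(Y_T^\top Y_T)=\det(\operatorname{Corr}_{TT})\prod_{j\in T}\mathsf S_j^2$. The left side equals $\mathbb E\operatorname{err}(T,v)^2$, and the prefactor is at most $1+\eta$. Combining this with (13) completes the proof. □
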